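\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kde}{\mathrm{KDE}}
\newcommand{\wkde}{\mathrm{WKDE}}
\newcommand{\reg}{\mathrm{KR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Coresets for Kernel Regression in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression predicts by averaging over an entire data set, so its cost grows with the data.
A $(\rho,\eps)$-coreset is a small weighted set that reproduces the prediction, up to an $\eps$
fraction of the label range, wherever the kernel density is at least $\rho$. For data of diameter
$\Delta$ in constant dimension $d$, Zheng and Phillips gave the size bounds $O((\Delta/\eps\rho)^d)$
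and $O(\eps^{-2}\rho^{-2}\log(1/\rho))$.

We determine the optimal size for the Gaussian kernel, jointly in $\Delta$, $\rho$ and small $\eps$,
up to a factor that depends only on $d$. With no bound on the diameter it is
$\Theta(\rho^{-1}(\log\frac1\eps/\log\log\frac1\eps)^d)$. With a bound on the diameter, it is
polylogarithmic in both $1/\eps$ and $1/\rho$. In particular, when $\Delta^2\ge\log\frac1\eps$,
a weighted subset of size $O((\Delta\sqrt{\log(1/\eps)})^d)$ is accurate on the whole convex hull
of the data, however small the density is there. The lower bound allows coreset points at arbitrary
locations.
\end{abstract}

\section{Introduction}

Nadaraya--Watson kernel regression~\cite{Nad,Wat} is a standard way to smooth time series and
spatial measurements. It fits no model: the prediction at a query is an average of the observed
labels, weighted by proximity. The price is that all of the data must be kept and consulted.
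Zheng and Phillips~\cite{ZP} showed that the data can be replaced by a coreset with a worst-case
error guarantee. This paper settles how small such a coreset can be for the Gaussian kernel in
any fixed dimension.

\subsection{Basic Definitions}

A data point $p$ has a location $p_x\in\R^d$, a label $p_y\in\R$ and a weight $w_p>0$. For a finite
nonempty set $P$ of such points, $P_x$ is the set of locations. Distances are measured in units of
the bandwidth, so the kernel is $K(x,q)=e^{-\|x-q\|^2}$. Define
\[
\kde_P(q)=\sum_{p\in P}w_pK(p_x,q),\qquad
\wkde_P(q)=\sum_{p\in P}w_pK(p_x,q)\,p_y,\qquad
\reg_P(q)=\frac{\wkde_P(q)}{\kde_P(q)}.
\]
An \emph{input} has weights $1/|P|$, although our upper bounds hold for any weights that sum to $1$.
We write $M=\max_p p_y-\min_p p_y$. Throughout, the constants $c,C,c_i,C_i$ and those hidden by
$O,\Omega,\Theta$ depend only on $d$.

\subsection{Coresets}

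A weighted set $S$ with labels in $[\min_{p\in P}p_y,\max_{p\in P}p_y]$ is an
\emph{$\eps$-coreset of $P$ on $U\subset\R^d$} if
\[
|\reg_P(q)-\reg_S(q)|\le\eps M\qquad\text{for all }q\in U.
\]
It is a \emph{$(\rho,\eps)$-coreset} if this holds for $U=\{q:\kde_P(q)\ge\rho\}$. This is the
guarantee of~\cite{ZP}. We have made the range of the labels explicit; every method in~\cite{ZP}
respects it. A \emph{weighted subset} of $P$ is obtained by deleting points and changing weights only.

Let $N_d(\Delta,\rho,\eps)$ be the least $N$ such that every input with
$\operatorname{diam}P_x\le\Delta$ has a $(\rho,\eps)$-coreset of at most $N$ points.

\subsection{Our Approach}

The usual route is to approximate $\kde_P$ and $\wkde_P$ to additive error $\eps\rho$, which is
wasteful when $\rho$ is small. We work instead with the \emph{share} of a point at a query,
\[
\mu_q(p)=\frac{w_pK(p_x,q)}{\kde_P(q)},\qquad\text{so that}\qquad \reg_P(q)=\sum_p\mu_q(p)\,p_y .
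\]
Shares are not local, since a query in an empty region may depend on many distant points. But they
are monotone. If $p$ matters at $q$ and $p'$ matters at $q'$, then $\ip{p_x-p'_x}{q-q'}$ cannot be
very negative. On a grid, this implies that the number of interacting pairs of cells is linear,
rather than quadratic, in the number of cells. We preserve moments exactly for those pairs, and
control the remaining interactions by a partial coloring.

Monotonicity also drives the lower bound. Counting sign patterns loses a logarithm of the instance
size. We remove that loss by showing that, if a regression function oscillates in every direction,
each coreset point can matter only in a small region.

\subsection{Our Results}

Let $L=\ln(1/\eps)$. For $B,L\ge1$ define
\[
D(B,L)=\begin{cases}\sqrt{BL}&\text{if }B\ge L,\\ L/\ln(eL/B)&\text{if }B\le L.\end{cases}
\]

\begin{theorem}\label{thm:main}
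For each $d\ge1$ there is $\eps_d>0$ such that, for all $\Delta\ge1$, $0<\rho\le1/2$ and
$0<\eps\le\eps_d$,
\[
N_d(\Delta,\rho,\eps)=\Theta\left(\min\left\{D(B,L)^d,\ \frac{D(1,L)^d}{\rho}\right\}\right),
\qquad\text{where } B=\Delta\big(\Delta+\sqrt{\ln(1/\rho)}\big).
\]
The upper bound holds for all $\eps\le1/e$ and is attained by weighted subsets.
\end{theorem}

Three cases show what the formula says.
\begin{itemize}
\item \emph{Unbounded diameter.} The optimal size is $\Theta(\rho^{-1}(L/\ln L)^d)$. The sampling
bound of~\cite{ZP} is $O(\eps^{-2}\rho^{-2}\log(1/\rho))$.
\item \emph{All queries in the convex hull.} These are covered by $\rho=e^{-\Delta^2}$. For
$\Delta^2\ge L$ the optimal size at this $\rho$ is $\Theta((\Delta\sqrt L)^d)$. The grid bound
$O((\Delta/\eps\rho)^d)$ of~\cite{ZP} is exponential in $\Delta^2$ here.
\item \emph{Vanishing threshold.} For fixed $\Delta$ and $\eps$, the optimal size grows like
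$\ln^{d/4}(1/\rho)$ as $\rho\to0$. So no size bound in terms of $\Delta$ and $\eps$ exists for
$U=\R^d$, even when $d=1$, as Zheng and Phillips suspected.
\end{itemize}
A coreset of the optimal size $N$ can be built, with constant probability, in
$O(|P|)+(N/\eps)^{O(1)}$ arithmetic operations.

\subsection{Related Work}

Discrepancy methods give KDE coresets with additive error $\eta$ and size
$O(\eta^{-1}\sqrt{\log(1/\eta)})$~\cite{PT}, improved to $O(1/\eta)$ for the Gaussian kernel in fixed
dimension~\cite{Tai}; see also~\cite{KL,BR}. Gong, Choi and Dwivedi~\cite{GCD} extend kernel thinning
to the numerator and denominator of the Nadaraya--Watson estimator. Taking $\eta\approx\eps\rho$,
this line of work leads to size about $1/(\eps\rho)$.

Polylogarithmic dependence on an additive error is familiar from the fast Gauss
transform~\cite{GS} and from local moment matching~\cite{Zha}. Carath\'eodory's theorem was used
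for KDE coresets in~\cite{TLR}. Ma, Wu and Yang~\cite{MWY} proved that $\Theta(D(\Delta^2,L))$
components are necessary and sufficient to approximate one-dimensional Gaussian mixtures with means
in $[-\Delta,\Delta]$, in total variation and related divergences, when $1\le\Delta\le\eps^{-c}$.
The function $D$ also describes the approximate degree of the exponential~\cite{AA}. Moment matching
at additive error $\eps\rho$ leads to size $O(D(\Delta^2,\ln\frac1{\eps\rho})^d)$. On the convex hull
with constant $\eps$ this is $\Delta^{2d}$, against our $\Delta^d$. Our second construction is a
refinement of this technique, in which the degree varies from cell to cell so that no factor
$\log(1/\rho)$ appears.

Shares are softmax attention weights. Attention coresets in high dimension have size exponential in
the product $B$ of the key and query radii~\cite{LAK,Coh}. Chen et al.~\cite{CFI} combine stored
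moments with a discrepancy coreset for the remainder, and use the rescaling in our
Lemma~\ref{lem:scale}. In fixed dimension, Huang and Chen~\cite{HC} evaluate attention quickly by
covering the significant pairs with blocks. The closest result to our first construction is due to
Sui, Zhang and Tang~\cite{SZT}. They cover the rows of a softmax matrix by representatives and obtain
approximate rank $O((1+B/\eps^2)^{d/2})$. Our Lemma~\ref{lem:net} is a cover of that kind and size.
Theorem~\ref{thm:balance} replaces $\eps^{-2}$ by $\ln(1/\eps)$ when $B\ge L$, and produces a
positively weighted subset rather than a factorization.

\section{Subset Selection Methods}

We use one method for each term of the minimum. If $M=0$, a single point is a coreset. Otherwise an
affine change of labels lets us assume, for both methods, that $p_y\in[0,1]$ and $M=1$. For
$v\in\R^P$, let $yv$ be the vector with entries $p_yv(p)$.

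\paragraph{Balance:} This method works in rounds. Each round acts on the current weighted set $P$ as
follows.
\begin{enumerate}
\item Pick a finite set $U_0$ of queries whose share vectors represent those of all queries.
\item Build a small subspace $V\subset\R^P$ that contains a vector $v_q$ close to $\mu_q$ for each
$q\in U_0$.
\item Find $\chi\in[-1,1]^P$ that is orthogonal to $V$ and $yV$, is nearly orthogonal to all
$\mu_q-v_q$ and $y(\mu_q-v_q)$, and has many entries close to $-1$. Round those entries.
\item Replace each $w_p$ by $(1+\chi_p)w_p$ and delete the points of weight zero.
\end{enumerate}
Reweighting by a fractional coloring in this way is also the scheme of Reis and Rothvoss for spectral
sparsifiers~\cite{RR}.

\paragraph{Local-Moments:} This method finds the unit grid cells that could contain a query of density
at least $\rho$. It assigns each one a degree that grows with the logarithm of the nearby mass. It
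then uses Carath\'eodory's theorem once, to preserve the Gaussian-weighted moments of all these cells
up to their degrees.

\section{Analysis}

\paragraph{Structural results:} We begin with three elementary lemmas. The first is a variant of the
reduction in~\cite{ZP} from the ratio to its two parts.

\begin{lemma}\label{lem:ratio}
Let all labels lie in $[0,1]$. If $|\kde_S(q)-\kde_P(q)|$ and $|\wkde_S(q)-\wkde_P(q)|$ are both at
most $\eta\,\kde_P(q)$, then $|\reg_S(q)-\reg_P(q)|\le2\eta$.
\end{lemma}
\begin{proof}
We have $(\reg_S-\reg_P)\,\kde_P=(\wkde_S-\wkde_P)-\reg_S\,(\kde_S-\kde_P)$ and $0\le\reg_S\le1$.
\end{proof}

Put $u_p=w_pe^{-\|p_x\|^2}$. Then
\begin{equation}\label{eq:gibbs}
\mu_q(p)=\frac{u_pe^{2\ip{p_x}{q}}}{\sum_{p'}u_{p'}e^{2\ip{p'_x}{q}}}.
\end{equation}
Hence $q\mapsto-\ln\mu_q(p)$ is convex. Its gradient is $2(m(q)-p_x)$, where
$m(q)=\sum_p\mu_q(p)p_x$.

\begin{lemma}\label{lem:scale}
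Fix $\lambda>0$ and $x_0,q_0\in\R^d$. Map each weighted point $p$ to the point $p'$ with the same
label and
\[
p'_x=(p_x-x_0)/\lambda,\qquad w_{p'}=w_p\exp\big(\|p'_x\|^2-\|p_x\|^2+2\ip{p_x}{q_0}\big).
\]
This is a bijection $P\mapsto P'$ on weighted sets. It preserves weighted subsets in both directions,
and $\reg_{P'}(\lambda(q-q_0))=\reg_P(q)$ for all $q$.
\end{lemma}
\begin{proof}
Every numerator in \eqref{eq:gibbs} is multiplied by the same factor $e^{-2\ip{x_0}{q-q_0}}$.
\end{proof}

\begin{lemma}\label{lem:mono}
For any weighted set and any queries $q,q'$:
\begin{enumerate}
\item[(a)] if $\mu_q(p)\ge e^{-u}$ and $\mu_{q'}(p')\ge e^{-u}$, then $\ip{p_x-p'_x}{q-q'}\ge-u$;
\item[(b)] $\|\mu_q-\mu_{q'}\|_1^2\le2\ip{m(q)-m(q')}{q-q'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs},
\[
e^{2\ip{p_x-p'_x}{q-q'}}=\frac{\mu_q(p)\,\mu_{q'}(p')}{\mu_q(p')\,\mu_{q'}(p)}\ge e^{-2u},
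\]
which is (a). Also by \eqref{eq:gibbs}, the right side of (b) equals
$\mathrm{KL}(\mu_q\|\mu_{q'})+\mathrm{KL}(\mu_{q'}\|\mu_q)$. Each term is at least
$\frac12\|\mu_q-\mu_{q'}\|_1^2$ by Pinsker's inequality.
\end{proof}

The function $D$ is nondecreasing in each argument, and $D(aB,aL)=aD(B,L)$. So for $a\ge1$,
\begin{equation}\label{eq:D}
D(aB,L)\le aD(B,L),\qquad D(B,aL)\le aD(B,L),\qquad D(B,L)\ge\sqrt B.
\end{equation}
We use the following two published results.

\begin{fact}[Lovett and Meka~\cite{LM}]\label{fact:LM}
Let $a_1,\dots,a_k\in\R^n$ and $\lambda_1,\dots,\lambda_k\ge0$ satisfy
$\sum_ie^{-\lambda_i^2/16}\le n/16$, and let $\delta>0$ be small. There is $\chi\in[-1,1]^n$ with
$|\ip{\chi}{a_i}|\le\lambda_i\|a_i\|_2$ for all $i$, and with at least $n/2$ entries of absolute value
at least $1-\delta$. A randomized algorithm finds one with probability at least $0.1$ in time
polynomial in $n$, $k$ and $1/\delta$.
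\end{fact}

\begin{fact}[Warren~\cite{War}]\label{fact:W}
A list of $k$ real polynomials of degree at most $E$ in $n\le k$ variables takes at most $(4eEk/n)^n$
sign vectors in $\{-1,1\}^k$.
\end{fact}

\subsection{Accuracy of Balance}

In the next three lemmas, $B\ge1$ and $\ell\ge1$, the set $U$ is the ball of radius $\sqrt B$ about
the origin, and $P$ is any weighted set with $P_x\subset U$ and labels in $[0,1]$. We first prove the
cover (compare~\cite{SZT}), using Minty's parametrization of a monotone map~\cite{Min}.

\begin{lemma}\label{lem:net}
There is $U_0\subset U$ of size $O((\sqrt B e^{\ell})^d)$ such that each $q\in U$ has some
$q'\in U_0$ with $\|\mu_q-\mu_{q'}\|_1\le e^{-\ell}$.
\end{lemma}
\begin{proof}
Let $z(q)=q+m(q)$. By Lemma~\ref{lem:mono}(b), $\|\mu_q-\mu_{q'}\|_1\le\|z(q)-z(q')\|$. The set $z(U)$
lies in a ball of radius $2\sqrt B$. Take one preimage of each point of a maximal
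$e^{-\ell}$-separated subset of $z(U)$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:space}
There is a subspace $V\subset\R^P$ of dimension $O(D(B,\ell)^d)$ such that each $q\in U_0$ has some
$v_q\in V$ with $\|\mu_q-v_q\|_2\le e^{-\ell}$.
\end{lemma}
\begin{proof}
Let $h=\sqrt{\min\{B,\ell\}}$ and $g_i=h(i+[0,1)^d)$ for $i\in\Z^d$. Call $(i,j)$ \emph{active} if
$\mu_q(p)\ge e^{-2\ell}$ for some $p$ with $p_x\in g_i$ and some $q\in U_0\cap g_j$.

We claim there are $O((\sqrt B/h)^d)$ active pairs. If $B\le\ell$, only $O(1)$ cells meet $U$.
Otherwise $h^2=\ell$. Suppose $(i,j)$ and $(i+v,j-v)$ are both active, with witnesses $(p,q)$ and
$(p',q')$. Then $p'_x-p_x=h(v+\alpha)$ and $q'-q=h(-v+\alpha')$ with
$\|\alpha\|,\|\alpha'\|\le\sqrt d$. Lemma~\ref{lem:mono}(a) gives
\[
-2\le\ip{v+\alpha}{-v+\alpha'}\le-\|v\|^2+2\sqrt d\,\|v\|+d,
\]
so $\|v\|\le3\sqrt d$. Thus $O(1)$ active pairs have any given sum $i+j$. That sum takes
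$O((\sqrt B/h)^d)$ values, which proves the claim.

Let $r=e\ell/h^2\ge e$ and $t=\lceil2e^2d\,\ell/\ln r\rceil=O(D(h^2,\ell))$. Then
$t/(2edh^2)\ge r/\ln r\ge\sqrt r$, so
\begin{equation}\label{eq:taylor}
(2dh^2)^t/t!\le(2edh^2/t)^t\le r^{-t/2}\le e^{-\ell}.
\end{equation}
Let $V$ be spanned by the vectors
\[
p\mapsto\mathbf 1[p_x\in g_i]\;u_pe^{2\ip{p_x}{hj}}f(p_x),
\]
where $(i,j)$ is active and $f$ is a monomial of degree less than $t$. Then
$\dim V=O((t\sqrt B/h)^d)=O(D(B,\ell)^d)$.

Fix $q\in U_0\cap g_j$. For $p_x\in g_i$, equation \eqref{eq:gibbs} gives
\[
\mu_q(p)=\gamma_{i,q}\,u_pe^{2\ip{p_x}{hj}}\,e^{\xi},\qquad \xi=2\ip{p_x-hi}{q-hj}\in[0,2dh^2],
\]
where $\gamma_{i,q}>0$ does not depend on $p$. If $(i,j)$ is active, define $v_q(p)$ by replacing
$e^\xi$ with $\sum_{k<t}\xi^k/k!$. The Taylor remainder is at most $e^\xi\xi^t/t!$, so
$|\mu_q(p)-v_q(p)|\le e^{-\ell}\mu_q(p)$ by \eqref{eq:taylor}. If $(i,j)$ is not active, set
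$v_q(p)=0$; here $\mu_q(p)<e^{-2\ell}$. Then $v_q\in V$, and in both cases
$(\mu_q(p)-v_q(p))^2\le e^{-2\ell}\mu_q(p)$. Summing over $p$ finishes the proof.
\end{proof}

The inactive pairs are not shown to have small total share. We only know that their shares have small
Euclidean norm, and that is all a partial coloring needs.

\begin{lemma}\label{lem:round}
There are constants $C_1$ and $\ell_0\ge d$, depending only on $d$, with the following property. If
$\ell\ge\ell_0$ and $n=|P|\ge C_1D(B,\ell)^d$, then $P$ has a weighted subset $S$ with $|S|\le3n/4$
and $|\reg_S-\reg_P|\le e^{-\ell/2}$ on $U$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:LM} with $\delta=e^{-\ell}$. Give threshold $0$ to a basis of $V+yV$. Give
threshold $4\sqrt{d\ell}$ to $\mu_q-v_q$ and $y(\mu_q-v_q)$ for each $q\in U_0$. The hypothesis holds
for large $C_1$, because by \eqref{eq:D}
\[
2\dim V+2|U_0|e^{-d\ell}=O\big(D(B,\ell)^d+B^{d/2}\big)=O(D(B,\ell)^d).
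\]
For $q\in U_0$ we get $|\ip{\chi}{\mu_q}|,|\ip{\chi}{y\mu_q}|\le4\sqrt{d\ell}\,e^{-\ell}$.

After negating $\chi$ if necessary, at least $n/4$ entries are at most $-1+\delta$. Round them to
$-1$. This changes each inner product by at most $\delta$, since $\|\mu_q\|_1=1$. By
Lemma~\ref{lem:net}, for every $q\in U$,
\[
|\ip{\chi}{\mu_q}|,\ |\ip{\chi}{y\mu_q}|\ \le\ \eta:=(4\sqrt{d\ell}+2)e^{-\ell}.
\]
Choose $\ell_0$ so that $2\eta\le e^{-\ell/2}$. With weights $(1+\chi_p)w_p$, the values $\kde_P(q)$
and $\wkde_P(q)$ change by $\ip{\chi}{\mu_q}\kde_P(q)$ and $\ip{\chi}{y\mu_q}\kde_P(q)$. Since
$\eta<1$, some weight stays positive, and Lemma~\ref{lem:ratio} applies.
\end{proof}

\begin{theorem}\label{thm:balance}
Let $P_x$ lie in a ball of radius $r_1$, let $U$ be any ball of radius $r_2$, and let
$B=\max\{1,r_1r_2\}$. For $\eps\le1/e$, \textbf{Balance} gives a weighted subset of size
$O(D(B,L)^d)$ that is an $\eps$-coreset of $P$ on $U$.
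\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scale} with $\lambda=\sqrt{r_1/r_2}$, we may assume that both balls have radius
$\sqrt B$ and are centered at the origin. Let $\ell_*=\ell_0+2\ln(8/\eps)$ and
$n_*=C_1D(B,\ell_*)^d=O(D(B,L)^d)$.

While the current size $n$ is at least $n_*$, apply Lemma~\ref{lem:round} with
$\ell=\ell_*+\ln(n/n_*)$. This is allowed because $\ell_*\ge d$ and \eqref{eq:D} give
$C_1D(B,\ell)^d\le(\ell/\ell_*)^dn_*\le n$. The round has error at most
$e^{-\ell/2}\le\frac\eps8\sqrt{n_*/n}$. Summing backwards from the last round, the total error is at
most $\frac\eps8\sum_{i\ge0}(3/4)^{i/2}\le\eps$.
\end{proof}

\subsection{Accuracy of Local-Moments}

\begin{theorem}\label{thm:moments}
For any input $P$, any $\rho\in(0,1)$ and $\eps\le1/e$, \textbf{Local-Moments} gives a weighted subset
of size $O(D(1,L)^d/\rho)$ that is a $(\rho,\eps)$-coreset.
\end{theorem}
\begin{proof}
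For $j\in\Z^d$ let
\[
\psi_j(x)=e^{-\|x-j\|^2/2},\qquad H_j=\frac{e^d}{\rho}\sum_pw_p\psi_j(p_x),\qquad
\mathcal J=\{j:H_j\ge1\}.
\]
Since $\sum_j\psi_j(x)\le4^d$, we have $\sum_jH_j=O(1/\rho)$. If $q\in j+[0,1)^d$, then
$\|x-q\|^2\ge\frac12\|x-j\|^2-d$, so $\kde_P(q)\le\rho H_j$. Thus every query of density at least
$\rho$ lies in a cell indexed by $\mathcal J$. If $\mathcal J$ is empty, any single point will do.

Fix $q\in j+[0,1)^d$ and consider the entire function
\[
F(\zeta)=\exp\big(-\|x-j\|^2+2\zeta\ip{x-j}{q-j}-\zeta^2\|q-j\|^2\big),\qquad F(1)=K(x,q).
\]
Its $k$th Taylor coefficient is $K(x,j)$ times a polynomial in $x$ of degree at most $k$. On the
circle $|\zeta|=\sqrt t$ we have $|F|\le\psi_j(x)e^{3dt}$, because
$2\sqrt{dt}\,\|x-j\|\le\frac12\|x-j\|^2+2dt$. For $t\ge4$, Cauchy's estimate therefore gives a
polynomial $f_q$ of degree less than $t$ with
\begin{equation}\label{eq:cauchy}
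|K(x,q)-K(x,j)f_q(x)|\le2e^{3dt}t^{-t/2}\,\psi_j(x)\qquad\text{for all }x\in\R^d.
\end{equation}
For $j\in\mathcal J$ take $t=t_j=\lceil C(D(1,L)+\ln H_j)\rceil$ with $C$ large. Then
$\ln t_j\ge\frac12\ln(eL)$, and the factor in front of $\psi_j$ is at most
$\frac14t_j^{-t_j/4}\le\eps/(4H_j)$.

For each $j\in\mathcal J$ list the functions $\psi_j(p_x)$, $K(p_x,j)f(p_x)$ and $p_yK(p_x,j)f(p_x)$,
where $f$ runs over the monomials of degree less than $t_j$. Since $(1+\ln H)^d=O(H)$ for $H\ge1$, the
whole list has length at most
\[
\sum_{j\in\mathcal J}(1+2t_j^d)=O\Big(D(1,L)^d\sum_jH_j\Big)=O(D(1,L)^d/\rho).
\]
By Carath\'eodory's theorem for cones, some weighted subset $S$ of at most this size has the same
weighted sum as $P$ for every listed function.

Let $\kde_P(q)\ge\rho$ and $q\in j+[0,1)^d$. The polynomial parts in \eqref{eq:cauchy} have equal
sums over $P$ and $S$, with or without the factor $p_y$. The sum of $\psi_j$ is also preserved, so the
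remainders contribute at most $\frac{\eps}{4H_j}\cdot\rho H_j$ for each of the two sets.
Lemma~\ref{lem:ratio} applies with $\eta=\eps/2$.
\end{proof}

\paragraph{Running time:} We count operations on real numbers, including $\exp$ and floor.

For \textbf{Balance}, rescale and then impose a grid of side $c\eps/\sqrt B$. In each cell keep a point
of smallest label and a point of largest label, reweighted to preserve the cell's sums $\sum u_p$ and
$\sum u_pp_y$. Within a cell $e^{2\ip{p_x}{q}}$ varies by a factor of at most $1+\eps/4$, so by
Lemma~\ref{lem:ratio} the error is at most $\eps/2$. This leaves $O((B/\eps)^d)$ points, to which we
apply Theorem~\ref{thm:balance} with error $\eps/2$. In every round $e^\ell=(B/\eps)^{O(1)}$. The map
$z$ is $O(B)$-Lipschitz, so a set $U_0$ as in Lemma~\ref{lem:net} can be chosen greedily from a grid of
polynomial size. The output of Fact~\ref{fact:LM} can be checked, so the expected time is
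$O(|P|)+(B/\eps)^{O(1)}$.

For \textbf{Local-Moments}, first draw $n=O(1/(\eps\rho)^2)$ independent samples. The kernel is an
inner product of unit vectors in a Hilbert space, where an average of $n$ independent vectors of norm
at most $1$ has variance at most $1/n$. So with probability $0.9$, both $\kde$ and $\wkde$ change by at
most $\eps\rho/4$ everywhere. Now apply Theorem~\ref{thm:moments} with $\rho/2$ and $\eps/2$. Every
$j\in\mathcal J$ is within $O(\sqrt{\ln(e/\rho)})$ of a sample point, and the Carath\'eodory step is
Gaussian elimination. The time is $O(|P|)+(1/\eps\rho)^{O(1)}$.

Using the method with the smaller size bound $N$ takes time $O(|P|)+(N/\eps)^{O(1)}$.

\subsection{Optimality}\label{sec:lower}

\paragraph{The locations:} Let $\beta,\ell\ge1$, and set
\begin{gather*}
h=\sqrt{\min\{\beta,\ell\}},\qquad t=\lceil D(1,\ell)\rceil,\qquad \tau=\frac1{8dt},\qquad
s=2\lceil\sqrt\ell\,\rceil,\\
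k_{\max}=\max\Big\{1,\Big\lfloor\frac{\ln(e\ell)}{2\ln(e\ell/h^2)}\Big\rfloor\Big\},\qquad
b_{\max}=\lceil\sqrt{\beta/\ell}\,\rceil .
\end{gather*}
The ratio $\ln(e\ell)/\ln(e\ell/h^2)$ equals $D(h^2,\ell)/D(1,\ell)$, and it lies between $1$ and
$1+2\ln h\le2h$. Hence
\begin{equation}\label{eq:params}
k_{\max}\le h,\qquad t\,k_{\max}\le\frac{2\ell}{\ln(e\ell/h^2)},\qquad
t\,k_{\max}b_{\max}=\Theta(D(\beta,\ell)).
\end{equation}
For integers $1\le k\le k_{\max}$ and $1\le b\le b_{\max}$, let $a=\lfloor h/k\rfloor$ and
\[
A_0=\{ja+r\tau:0\le j<k,\ 0\le r<t\},\qquad A=A_0+s\{0,\dots,b-1\},\qquad X=A^d,
\]
where $j$ and $r$ are integers. So $A_0\subset[0,h]\subset[0,s/2]$ and $X\subset\tau\Z^d$. The set $X$
consists of $(kb)^d$ \emph{clusters} of $t^d$ points. Each cluster has diameter at most $1/8$, and
distinct clusters lie in distinct unit grid cells. Each $x\in X$ lies in $A_0^d+si$ for a unique
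$i\in\Z^d$, its \emph{block index}.

The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:interp}
There is a constant $C_2$ such that every $f:X\to[-e^{-C_2\ell},e^{-C_2\ell}]$ is the restriction of
$\reg_P$ for some input $P$ with $P_x=X$ and labels in $[-1,1]$.
\end{lemma}

From now on $\eps$ is small enough in terms of $d$, and $\ell=L/(2C_2)$, so that
$e^{-C_2\ell}=\sqrt\eps$. Given a further parameter $\kappa\ge1$, choose
\begin{gather*}
k=\min\{k_{\max},\lfloor\kappa\rfloor\},\qquad b'=\min\{b_{\max},\lfloor\kappa/k\rfloor\},\\
W=\min\{b',\lceil\eps^{-4(d+1)}\rceil\},\qquad b=W\lfloor b'/W\rfloor .
\end{gather*}
Then $kb\le\kappa$ and $kb\ge\frac14\min\{\kappa,k_{\max}b_{\max}\}$. By \eqref{eq:D} and
\eqref{eq:params},
\begin{equation}\label{eq:size}
|X|=\Omega\big(\min\{D(\beta,L),\ \kappa D(1,L)\}^d\big).
\end{equation}
Also $0\in X$, and since $(b-1)s+h\le5\sqrt\beta$,
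\begin{equation}\label{eq:diam}
\operatorname{diam}X\le5\sqrt{d\beta},\qquad\text{and}\qquad
\operatorname{diam}X\le1/8\ \text{ if }\beta=1.
\end{equation}
The grid of side $Ws$ cuts $X$ into \emph{tiles}, each a translate of $Y=X\cap[0,Ws)^d$. Both $|Y|$
and $Ws/\tau$ are at most $\eps^{-O(1)}$.

\paragraph{The labels:} Let $G=\lceil\eps^{-1/3}\rceil$ and $\theta_i=20\eps(2^di-\frac12)$. Say that
a weighted set $T$ \emph{realizes} $g:Y\to\{0,\dots,G-1\}$ if
$\theta_{g(x)}<\reg_T(x)<\theta_{g(x)+1}$ for all $x\in Y$.

\begin{lemma}\label{lem:count}
There are a constant $c_1\in(0,1)$ and a function $g$ that is not realized by any weighted set of at
most $c_1|Y|$ points.
\end{lemma}
\begin{proof}
Let $n=\lfloor c_1|Y|\rfloor$, with $c_1\le1/(d+2)$. We may assume $n\ge1$. Put
$\xi_{p,j}=e^{2\tau(p_x)_j}$. For $x\in Y$, the sign of $\reg_T(x)-\theta_i$ is the sign of
\[
\sum_{p\in T}u_p(p_y-\theta_i)\prod_{j=1}^d\xi_{p,j}^{\,x_j/\tau}.
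\]
This is a polynomial of degree at most $dWs/\tau+2$ in the $(d+2)n$ variables $u_p,p_y,\xi_{p,j}$.
Sets with fewer than $n$ points are included by allowing $u_p=0$. By Fact~\ref{fact:W}, these
$(G+1)|Y|$ polynomials take at most $\eps^{-Cn}$ sign vectors without zeros. Distinct realized
functions give distinct such vectors, and there are $G^{|Y|}\ge\eps^{-|Y|/3}$ functions. Take
$c_1<1/(3C)$.
\end{proof}

Extend this $g$ to $X$ by repeating it on every tile. Let $\operatorname{par}(x)\in\{0,\dots,2^d-1\}$
be the block index of $x$ modulo $2$, read as a binary number. Define
\[
f(x)=20\eps\big(2^dg(x)+\operatorname{par}(x)\big)\in[0,\sqrt\eps\,].
\]
Then $\theta_{g(x)}+10\eps\le f(x)\le\theta_{g(x)+1}-10\eps$, and points of different parity have
values at least $20\eps$ apart. Let $P$ be the input that Lemma~\ref{lem:interp} gives for $f$, and let
$U$ be the set of points within distance $1/8$ of $X$.

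Every $q\in U$ has a whole cluster within distance $1/4$. So $\sum_{x\in X}K(x,q)\ge e^{-1/16}t^d$, and
\begin{equation}\label{eq:dens}
\kde_P(q)>\tfrac12\kappa^{-d}\qquad\text{for }q\in U.
\end{equation}
Each unit cell holds at most $t^d$ points, so $\sum_{x\in X}\|x-q\|K(x,q)=O(t^d)$. Therefore
\[
\nabla\reg_P(q)=2\sum_p\mu_q(p)\,(p_y-\reg_P(q))\,(p_x-q)
\]
has norm $O(1)$ on $U$.

\paragraph{Localization:} Let $S$ be any weighted set with
\begin{equation}\label{eq:S}
\text{labels in }[-1,1]\qquad\text{and}\qquad|\reg_S-\reg_P|\le3\eps\ \text{ on }U.
\end{equation}
In the next two lemmas, $\mu_q$ and $m(q)$ refer to $S$. By the gradient bound there is
$\delta=c\eps$ such that
\begin{equation}\label{eq:near}
|\reg_S(q)-f(x)|\le4\eps\qquad\text{whenever }x\in X\text{ and }\|q-x\|_\infty\le\delta.
\end{equation}

\begin{lemma}\label{lem:local}
Let $p\in S$, $u\ge1$ and $x,x'\in X$. If $\mu_x(p)\ge e^{-u}$ and $\mu_{x'}(p)\ge e^{-u}$, then
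$\|x-x'\|_\infty<(u/\eps^3)^{d+1}$.
\end{lemma}
\begin{proof}
Let $J=\lceil2u/\eps\rceil$ and $Q=\lceil3Js/\delta\rceil$. Since $s=O(\sqrt L)$, we have
$Q\le u/\eps^3$. Suppose the claim fails. Then $\|x'-x\|_\infty\ge Q^{d+1}\ge3JsQ^d$.

Let $\nu=(x'-x)/\|x'-x\|_\infty$. Dirichlet's simultaneous approximation theorem gives an integer
$1\le r\le Q^d$ and $v\in\Z^d$ with $\|r\nu-v\|_\infty\le1/Q$. Here $v\ne0$, since
$\|r\nu\|_\infty\ge1$. Divide $r$ and $v$ by the greatest common divisor of the entries of $v$. The
inequality still holds, $r$ is a real number in $(0,Q^d]$, and $v$ now has an odd entry.

For $j=0,\dots,3J$ put $q_j=x+jsr\nu$ and $x_j=x+jsv$. The points $q_j$ lie on the segment $[x,x']$,
and $\|q_j-x_j\|_\infty\le\delta$. Each $x_j$ belongs to $A_0^d+s\Z^d$ and is within $\delta<s/2$ of
the cube $[0,(b-\frac12)s]^d$ in every coordinate, so $x_j\in X$. Consecutive points $x_j$ have
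different parity. By \eqref{eq:near}, and because the labels lie in $[-1,1]$,
\[
\|\mu_{q_{j+1}}-\mu_{q_j}\|_1\ge|\reg_S(q_{j+1})-\reg_S(q_j)|\ge20\eps-8\eps\ge\eps .
\]
Let $\varphi(z)=-\ln\mu_{x+zsr\nu}(p)$. By Lemma~\ref{lem:mono}(b),
\[
\varphi'(j+1)-\varphi'(j)=2\ip{m(q_{j+1})-m(q_j)}{q_{j+1}-q_j}\ge\eps^2,
\]
so $\varphi'(2J)-\varphi'(J)\ge J\eps^2$.

On the other hand, convexity and the hypothesis give $0\le\varphi\le u$ on $[0,3J]$. Hence
$\varphi'(2J)\le u/J$ and $\varphi'(J)\ge-u/J$. It follows that $J^2\le2u/\eps^2$, which contradicts
the choice of $J$.
\end{proof}

\begin{lemma}\label{lem:lower}
Every $S$ that satisfies \eqref{eq:S} has $|S|>c_1|X|/(3\cdot2^d)$.
\end{lemma}
\begin{proof}
Let $u_0=1/\eps$, and call $p\in S$ \emph{visible} at $x\in X$ if $\mu_x(p)\ge e^{-u_0}$. Either there
is only one tile or $Ws\ge\eps^{-4(d+1)}$. So by Lemma~\ref{lem:local}, each $p$ is visible in at most
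$2^d$ tiles.

Since $X\subset\tau\Z^d$, the same lemma shows that $\mu_x(p)\ge e^{-u}$ for at most $(u/\eps)^{C}$
points $x\in X$. Thus for each $p$,
\[
\sum_{x\in X:\ p\text{ not visible at }x}\mu_x(p)\ \le\
\sum_{i\ge0}e^{-u_0-i}\Big(\frac{u_0+i+1}{\eps}\Big)^{C}\ \le\ e^{-u_0/2}.
\]

Suppose $|S|\le c_1|X|/(3\cdot2^d)$. There are $|X|/|Y|$ tiles. By Markov's inequality, applied twice,
some tile $Y'$ has both of the following properties. First, the set $T$ of points visible somewhere in
$Y'$ has size at most $c_1|Y|$. Second,
\[
\sum_{x\in Y'}\sum_{p\in S\setminus T}\mu_x(p)\le3|Y|e^{-u_0/2}\le\eps .
\]
So $T$ is nonempty, and $|\reg_T-\reg_S|\le2\eps$ on $Y'$. Therefore $|\reg_T-f|\le5\eps$ on $Y'$.
A translate of $T$ then realizes $g$, contrary to Lemma~\ref{lem:count}.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R=\sqrt{\ln(1/\rho)}$. A query of density at least $\rho$ is within $R$ of some data point. So
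Theorem~\ref{thm:balance} applies with $r_1=\Delta$ and $r_2=\Delta+R$. Together with
Theorem~\ref{thm:moments}, this gives the upper bound. For the lower bound there are two cases.

\emph{Case $R\le\Delta$.} Take $\beta=\max\{1,\Delta^2/(25d)\}=\Theta(B)$ and $\kappa=(2\rho)^{-1/d}$.
By \eqref{eq:diam} and \eqref{eq:dens}, the input $P$ has diameter at most $\Delta$ and density above
$\rho$ on $U$. As $M\le2$, each of its $(\rho,\eps)$-coresets satisfies \eqref{eq:S}.
Lemma~\ref{lem:lower} and \eqref{eq:size} give the bound.

\emph{Case $R>\Delta$.} Take $\beta=\max\{1,\Delta R/(1600d)\}=\Theta(B)$, and take $\kappa$ so large
that \eqref{eq:size} reads $|X|=\Omega(D(B,L)^d)$. By \eqref{eq:diam}, $X$ has diameter at most
$\sqrt{\Delta R}/8$, and $U$ lies within $\sqrt{\Delta R}/4$ of the origin.

Apply Lemma~\ref{lem:scale} with $\lambda=\sqrt{R/\Delta}$ and $x_0=q_0=0$, and normalize the weights
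to sum to $1$. The resulting set $P'$ has diameter at most $\Delta/8$. Each of its locations is within
$\Delta/8+R/4<R/2$ of each query in $\lambda U$.

Approximate the weights of $P'$ by rationals with a common denominator. Then replace each point by the
corresponding number of distinct nearby points with the same label. Since $\lambda U$ is compact, a
fine enough approximation gives an input $P''$ of diameter at most $\Delta$ such that
\[
\kde_{P''}\ge e^{-R^2/4}>\rho\qquad\text{and}\qquad|\reg_{P''}-\reg_{P'}|\le\eps
\qquad\text{on }\lambda U.
\]
Any $(\rho,\eps)$-coreset of $P''$ is mapped by the inverse of Lemma~\ref{lem:scale} to a set of the
same size that satisfies \eqref{eq:S}. By Lemma~\ref{lem:lower}, that size is $\Omega(D(B,L)^d)$.
\end{proof}

\section{Conclusion}

In fixed dimension, the optimal size of a coreset for Gaussian kernel regression is given by
Theorem~\ref{thm:main}. Reweighting input points attains it, so moving points or averaging labels
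saves at most a constant factor in the worst case.

The result has limits. Our constants grow at least exponentially with $d$, so sampling and thinning
remain preferable in high dimension. The proofs are specific to the Gaussian kernel, and the lower
bound uses the requirement that coreset labels stay within the range of the input labels. We have not
evaluated the constructions experimentally.

\appendix
\section{Interpolation on Clustered Grids}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $K_A=(e^{-(x-x')^2})_{x,x'\in A}$. We show that $K_A$ is invertible and that the absolute row sums
of $K_A^{-1}$ are at most $e^{O(\ell)}$. This suffices. The kernel matrix of $X$ is
$K_X=K_A^{\otimes d}$, so its inverse obeys a bound of the same form. The entries of $K_X\mathbf 1$ are
$O(t^d)$. The label vector $K_X^{-1}(f\cdot K_X\mathbf 1)$, with an entrywise product inside, gives
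$\reg_P=f$ on $X$, and its entries are at most $e^{C_2\ell}\|f\|_\infty$ in absolute value.

\paragraph{One block:} Let $n_0=|A_0|=kt\le2\ell$ and $\zeta_x=e^{2\pi\mathrm ix/s}$. Since
$A_0\subset[0,s/2]$, we have $|\zeta_x-\zeta_{x'}|\ge4|x-x'|/s$ on $A_0$. We use the inequality
\[
j!\,(n-1-j)!\ge(n-1)!/2^{n-1}\ge(n/2e)^{n-1}\qquad(0\le j<n).
\]
Fix $x\in A_0$. Its distances to the other points of its cluster have product at least
$(\tau t/2e)^{t-1}=(16ed)^{-(t-1)}$. Points in clusters $j\ne j'$ are at least $|j-j'|a/2$ apart, and
$ak\ge h/2$. So the distances from $x$ to the points of the other clusters have product at least
$(ak/4e)^{(k-1)t}\ge(h/8e)^{(k-1)t}$. Therefore
\[
\prod_{x'\in A_0\setminus\{x\}}|\zeta_x-\zeta_{x'}|\ \ge\ (4eds)^{-t}\Big(\frac h{2es}\Big)^{kt}\
\ge\ e^{-O(\ell)}.
\]
The last step uses $s\le4\sqrt\ell$, $t\le2\ell/\ln(e\ell)$ and \eqref{eq:params}.

Consider the Vandermonde matrix $(\zeta_x^{\,r})$, with $0\le r<n_0$ and $x\in A_0$. The entries of its
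inverse are coefficients of Lagrange polynomials, so they are at most $2^{n_0}e^{O(\ell)}$ in absolute
value. Its least singular value $\sigma$ is thus at least $e^{-O(\ell)}$.

\paragraph{The least eigenvalue:} We use the Fourier method for interpolation matrices
(see~\cite{NW}). For $v\in\R^A$ write
\[
\hat v(\omega)=\sum_{x\in A}v_xe^{\mathrm i\omega x}=\sum_{x\in A_0}e^{\mathrm i\omega x}F_x(\omega),
\qquad F_x(\omega)=\sum_{j=0}^{b-1}v_{x+js}e^{\mathrm i\omega js}.
\]
Each $F_x$ has period $2\pi/s$, so
$\hat v(\omega+2\pi r/s)=\sum_{x\in A_0}\zeta_x^{\,r}e^{\mathrm i\omega x}F_x(\omega)$. By the singular
value bound and Parseval's identity,
\[
\int_0^{2\pi n_0/s}|\hat v|^2\ \ge\ \sigma^2\int_0^{2\pi/s}\sum_{x\in A_0}|F_x|^2\ =\
\frac{2\pi\sigma^2}s\|v\|_2^2 .
\]
On $[0,2\pi n_0/s]$ we have $\omega^2/4\le\pi^2\ell$. Hence
\[
v^{\mathsf T}K_Av=\frac1{2\sqrt\pi}\int_\R|\hat v(\omega)|^2e^{-\omega^2/4}\,d\omega\ \ge\
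\lambda\|v\|_2^2,\qquad\text{where }\lambda=e^{-C\ell}.
\]

\paragraph{Row sums:} We use the conjugation argument of Combes and Thomas~\cite{CT}. For
$|\alpha|\le1$, let $K^{(\alpha)}$ have entries $e^{\alpha(x-x')}(K_A)_{xx'}$. The entries of
$K^{(\alpha)}-K_A$ are at most $|\alpha|\,|x-x'|\,e^{|x-x'|-|x-x'|^2}$ in absolute value. Each unit
grid interval holds at most $t$ points of $A$. So the absolute row and column sums of this difference,
and hence its operator norm, are at most $C_0t|\alpha|$ for some $C_0\ge1$.

Let $\alpha_0=\lambda/(2C_0t)$. For $\alpha=\pm\alpha_0$ we get $\|(K^{(\alpha)})^{-1}\|\le2/\lambda$.
The entries of this inverse are $e^{\alpha(x-x')}(K_A^{-1})_{xx'}$, so
\[
|(K_A^{-1})_{xx'}|\le\frac2\lambda\,e^{-\alpha_0|x-x'|}.
\]
Each absolute row sum is therefore $O(t/(\lambda\alpha_0))=e^{O(\ell)}$.
\end{proof}

\end{document}
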